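# On the Capacity of Dense Half-Duplex Multiple-Relay Channels With Phase Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the half-duplex multiple-relay channel with fast phase fading, a fixed power per node, and phases known only at the receiving end of each link. Suppose that the gain at distance $d$ is $\min\{1,d^{-\eta}\}$, with $\eta$ larger than the dimension of the network, and that the nodes fill $V$ connected unit cells with about $\rho$ relays in each. Decode-forward then has a bounded rate, and noisy network coding with Gaussian inputs and quantizers achieves at most $\log\log\rho+O(1)$. We prove that the capacity is $(1+o(1))\log\rho$ if $V/\log\rho\to\infty$. If $V\ge\log^2\rho$, it is within $O(\log\log\rho)$ of the cut-set bound, however large the network. If $V/\log^2\rho\to\infty$ and the destination lies far enough outside the cells, with total signal-to-noise ratio at least one, the gap vanishes. For $D-2$ relays placed uniformly at random in a fixed planar region away from the source and the destination, with gain $d^{-\eta}$, the capacity is within $O(\log\log D)$ of $\log D$ with high probability. These results rest on a procedure by which $M$ relays average their observations to mean-square error $O(1/M)$ in $O(\log M)$ channel uses. For $D$ equally spaced nodes on a segment of fixed length at least two, with the bounded gain law, we prove a lower bound of order $(\log D/\log\log D)^{1/3}$, without a matching converse.

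**Index Terms:** Capacity scaling, cut-set bound, half duplex, multiple-relay channel, phase fading.

## I. Introduction

Ong, Motani, and Johnson [1] studied the phase-fading half-duplex multiple-relay channel (HD-MRC), in which every listening node hears every transmitting node. They optimized the decode-forward (DF) rate over transmit/listen schedules, computed it for lines with a growing number of relays, and observed that it falls short of the cut-set bound. This paper asks how the capacity itself grows as relays are added.

Suppose that about $\rho$ relays hear the source, each at a bounded signal-to-noise ratio (SNR). Together they receive about $\log\rho$ bits per channel use. No single relay can decode more than a constant number of these bits. Sending separate descriptions of all the observations would take of order $\rho$ bits, while any one receiver can take in only about $\log\rho$. With phase knowledge at the transmitters, the relays could add their observations coherently in the air, but phase fading rules this out.

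We show that the links between relays can replace the missing phase knowledge. Two teams of relays pass noisy copies of an average back and forth. Each pass subtracts a common estimate and doubles what remains, so the precision grows geometrically with the number of passes. Different parts of the network do this for different source symbols at the same time.

Our results are the following. The power per node is fixed throughout.

1. We derive an achievable rate for the phase-fading HD-MRC from this averaging procedure (Theorem 1).
2. Under the path-loss law of [1], with exponent larger than the dimension, we treat connected networks of density $\rho$ and volume $V$. The capacity is $(1+o(1))\log\rho$ if $V/\log\rho\to\infty$. The gap to the cut-set bound is $O(\log\log\rho)$ if $V\ge\log^2\rho$ (Theorem 2).
3. If $V/\log^2\rho\to\infty$ and the destination is moved to distance at least $V^3$, with total SNR at least one, we determine the capacity to within $o(1)$. A schedule with three states attains it (Theorem 3).
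4. For relays placed at random in a fixed planar region away from the source and the destination, under the pure power law, the capacity is within $O(\log\log D)$ of $\log D$ (Theorem 4).
5. For the line of fixed length examined numerically in [1], the DF rate is bounded but the capacity is $\Omega((\log D/\log\log D)^{1/3})$ (Theorem 5). The order of growth in this case remains open.

The upper bounds also hold for full-duplex relays. In Theorems 2–4, the half-duplex constraint therefore costs no more than the stated gaps.

### A. Related Work

Xie and Kumar [2] developed multilevel DF with sliding-window decoding. Kramer, Gastpar, and Gupta [3] showed that DF achieves the capacity of full-duplex phase-fading networks whose relays are close enough to the source. This requires a single link from the source that can carry the whole rate, which our networks lack once the rate grows.

Gastpar and Vetterli [4] established logarithmic capacity growth for large Gaussian relay networks by coherent amplify-forward. Bölcskei et al. [5] obtained logarithmic growth in two-hop fading networks whose relays know their forward channels. Without that knowledge, their amplify-forward rate is bounded in the number of relays. Ng and Goldsmith [6] found transmitter channel knowledge necessary for logarithmic gains from transmitter cooperation under a fixed *total* power. We use the per-node constraint of [1].

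The general capacity approximations [7], [8], including the half-duplex version [9], have gaps linear in the number of nodes. The gap is logarithmic for diamond networks [10], and logarithmic in the depth for certain layered fading networks [11]. None of these guarantees is smaller than the order of the cut-set bound in our setting. For arbitrary static networks with bounded gains, a recent preprint [12] shows that no algorithm can estimate the capacity with error $o(\log D)$.

Our schemes use several known ideas. Correlating with a sum of channel coefficients to obtain an unbiased average is due to Amiri et al. [13], who reduce the error by adding receive antennas. Repeated amplification of a residual comes from Schalkwijk and Kailath [14] and from robust analog-to-digital conversion [15]. Clusters working in parallel appear in [16]. Computation from received energy and iterative over-the-air consensus are studied in, for example, [17], [18]. To our knowledge, the new elements here are the amplification of a residual that no single node knows, and its use to approach the cut-set bound.

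## II. Channel Model

### A. Phase-Fading HD-MRC

Node $1$ is the source, node $D$ is the destination, and the others are relays. The source never listens and the destination never transmits. A schedule fixed in advance specifies the *state* of each channel use, or slot, namely which relays transmit. A listening node $k$ receives

$$
Y_k=\sum_{i\text{ transmitting}}\sqrt{\lambda_{i,k}}\,e^{j\theta_{i,k}}X_i+Z_k .
$$

The noises are $\mathcal{CN}(0,1)$ and the phases are uniform on $[0,2\pi)$. All are independent across nodes, links, and slots. The gains $\lambda_{i,k}$ are known everywhere. Node $k$ learns only the phases of its incoming links.

A relay's input is a function of its own past observations. Every node satisfies $\mathbb E|X_i|^2\le P$ in every slot. The message is uniform, and the capacity $C$ is the supremum of rates achievable with vanishing average error probability. The block length tends to infinity with the network held fixed.

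Logarithms are to base two, and $\Gamma(x)=\log(1+x)$. We write $\lambda_{\max}=\max_k\lambda_{1,k}$.

### B. Dense Networks

Except in Theorem 4, our applications use the path-loss law of [1], with its constant absorbed into $P$:

$$
\lambda_{i,k}=\min\{1,d_{i,k}^{-\eta}\},\qquad \eta\ge2, \tag{1}
$$

where $d_{i,k}$ is the distance between the nodes.

**Definition 1.** Partition $\mathbb R^q$ into a grid of cubes of diameter one, called cells. A network is $(\rho,V)$-*regular* if its gains follow (1) with $\eta>q$, and the source and all relays lie in a face-connected union of $V$ cells, each containing between $\rho$ and $2\rho$ relays.

Positions within the cells are arbitrary. The condition $\eta>q$ is automatic on a line. It ensures that the sum, over all cells, of the largest gain from that cell to a given point is bounded by a constant.

## III. Upper Bounds

### A. Upper Bound to the Capacity

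We need only the cuts around the source and the destination.

**Lemma 1.** *Even with full-duplex relays, $C\le\min\{R_{\rm src},R_{\rm dst}\}$, where*

$$
R_{\rm src}=\Gamma\Big(P\sum_{k>1}\lambda_{1,k}\Big),\qquad
R_{\rm dst}=\Gamma\Big(P\sum_{i<D}\lambda_{i,D}\Big).
$$

*Proof.* Apply the cut-set bound [19, Theorem 15.10.1], counting the phases as outputs. Given the relay inputs and the phases, the first cut is a single-input Gaussian channel with total gain $\sum_k\lambda_{1,k}$. For the second cut, the inputs are independent of the current phases, so $\mathbb E|Y_D|^2\le1+P\sum_i\lambda_{i,D}$. The Gaussian entropy bound gives both claims. ∎

In a $(\rho,V)$-regular network, both quantities are at most $\log\rho+O(1)$.

### B. Upper Bounds for Two Standard Strategies

In DF, the first node in the decoding order decodes from the source alone [1, Theorem 4]. Hence, for every schedule, decoding order, and subset of relays,

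$$
R_{\rm DF}\le\Gamma(P\lambda_{\max}).
$$

**Lemma 2.** *Evaluate the noisy network coding rate of [8, Theorem 1] with independent Gaussian inputs and additive Gaussian quantization noises, whose variances may depend on the node and the state. Even if the destination is given all phases, this rate is at most $\Gamma(P\lambda_{\max}(1+R_{\rm dst}))$.*

*Proof.* Let relay $k$ have quantization variance $\sigma_k^2$, and put $\Theta=\sum_k(1+\sigma_k^2)^{-1}$. Sums run over the listening relays, and expectations are over the state. For a positive rate $R$, the constraint for the destination cut gives

$$
0<R\le R_{\rm dst}-\mathbb E\sum_k\log(1+\sigma_k^{-2})\le R_{\rm dst}-\mathbb E\Theta .
$$

The constraint for the source cut gives $R\le\mathbb E\,\Gamma(P\lambda_{\max}(1+\Theta))$. Jensen's inequality completes the proof. ∎

In a regular network, these two strategies therefore achieve at most $O(1)$ and $\log\log\rho+O(1)$, respectively.

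## IV. Lower Bound to the Capacity

In this section the gains are arbitrary positive numbers. Fix a working power $0<p<P$.

### A. Averaging Without Phase Knowledge

**Definition 2.** An $(M,\mu)$-*clustering* is a family of disjoint clusters of relays, indexed by $g=1,\dots,G$. Cluster $g$ consists of three disjoint teams: two teams $\mathcal A_g,\mathcal B_g$ of $M$ *sensors* each, and a nonempty team $\mathcal C_g$ of *collectors*. For some $\gamma\ge1$, we require the following.

1. Whenever $i$ and $k$ are in different teams of the same cluster, $\lambda_{i,k}\ge\gamma$.
2. For every node $k$ of every cluster,

$$
\sum_{g=1}^G\max\{\lambda_{i,k}: i\text{ is in cluster }g\text{ and outside the team of }k\}\le\mu\gamma .
$$

Set

$$
T=\lceil16(\mu+1/p)\rceil,\qquad J=\lceil\tfrac12\log M\rceil .
$$

Suppose that each $i\in\mathcal A_g$ holds a complex number $U_i$, and that one designated collector in the cluster wants their average. All clusters run the following algorithm simultaneously, while all other nodes are silent.

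---

**Algorithm 1.** For rounds $t=0,\dots,J-1$, let $(\mathcal P,\mathcal P')$ be $(\mathcal A_g,\mathcal B_g)$ if $t$ is even and $(\mathcal B_g,\mathcal A_g)$ if $t$ is odd.

1. Each $i\in\mathcal P$ sends $\sqrt{p/M}\,U_i$ for $T$ slots. Each node $k$ in $\mathcal P'$, and the designated collector, averages
$$
\frac{Y_k}{\sqrt{pM}}\sum_{i\in\mathcal P}\lambda_{i,k}^{-1/2}e^{-j\theta_{i,k}} \tag{2}
$$
over these slots. Call the result $\hat U_k$, and call the collector's result $\Psi_t$.
2. The collector sends $\sqrt{p/2}\,\Psi_t$ for $T$ slots. Each $k\in\mathcal P'$ divides its outputs by $\sqrt{p/2}$ times the channel coefficient from the collector, and averages them to obtain $\tilde U_k$.
3. Each $k\in\mathcal P'$ sets $U_k=2(\hat U_k-\tilde U_k)$.

After the last round, the collector outputs $\Psi=\sum_{t=0}^{J-1}2^{-t}\Psi_t$.

---

**Lemma 3.** *Let the initial values have any joint distribution with $\mathbb E|U_i|^2\le1$, independent of the phases and noises during the algorithm. Algorithm 1 uses $2TJ$ slots, and every transmitted symbol has power at most $p$. In each cluster,*

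$$
\mathbb E\Big|\Psi-\frac1M\sum_{i\in\mathcal A_g}U_i\Big|^2\le\frac4M ,
$$

*where the $U_i$ are the initial values.*

*Proof.* Let $\bar U_t$ be the average of the values held by $\mathcal P$ at the start of round $t$. Assume inductively that these values have second moment at most one in every cluster.

Condition on everything before the round. The statistic (2), minus $\bar U_t$, equals

$$
\frac1M\sum_{i\in\mathcal P}\sum_{i'\ne i}\sqrt{\frac{\lambda_{i',k}}{\lambda_{i,k}}}\,e^{j(\theta_{i',k}-\theta_{i,k})}U_{i'}
+\frac{Z_k}{\sqrt{pM}}\sum_{i\in\mathcal P}\lambda_{i,k}^{-1/2}e^{-j\theta_{i,k}},
$$

where $i'$ runs over the transmitters of all clusters. These terms have mean zero and are mutually orthogonal. The conditional variance is thus at most

$$
\frac1{M\gamma}\sum_{i'}\lambda_{i',k}|U_{i'}|^2+\frac1{p\gamma},
$$

whose expectation is at most $\mu+1/p$. The $T$ slots are conditionally independent, so

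$$
\mathbb E|\hat U_k-\bar U_t|^2\le\tfrac1{16},\qquad \mathbb E|\Psi_t-\bar U_t|^2\le\tfrac1{16}.
$$

In particular $\mathbb E|\Psi_t|^2\le2$, so Step 2 meets the power bound.

Now condition also on the values $\Psi_t$ of all clusters. The other collectors' signals arrive with independent uniform phases. Hence $\tilde U_k$ has conditional mean $\Psi_t$, and

$$
\mathbb E|\tilde U_k-\Psi_t|^2\le(2\mu+2/p)/T\le\tfrac18 .
$$

The new value at $k\in\mathcal P'$ is

$$
U_k=2(\bar U_t-\Psi_t)+e_k,\qquad e_k=2(\hat U_k-\bar U_t)-2(\tilde U_k-\Psi_t).
$$

Under our conditioning, $e_k$ has mean zero and depends only on node $k$'s own phases and noises in this round. Its two parts use different slots. So the $e_k$ are conditionally independent, and $\mathbb E|e_k|^2\le\frac14+\frac12$. It follows that $\mathbb E|U_k|^2\le\frac14+\frac34=1$, which completes the induction.

Averaging over $\mathcal P'$ gives

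$$
\bar U_{t+1}=2(\bar U_t-\Psi_t)+\bar e_{t+1},\qquad \mathbb E|\bar e_{t+1}|^2\le1/M .
$$

Therefore

$$
\bar U_0-\Psi=2^{-J}\bar U_J-\sum_{t=1}^J2^{-t}\bar e_t .
$$

The $L^2$ norm of the right side is at most $2^{-J}+M^{-1/2}\le2M^{-1/2}$. ∎

**Remark 1.** Every individual reception in Algorithm 1 is coarse. The fine information resides in the average of a team, which each round disturbs by only $O(M^{-1/2})$. The collector's own errors do not accumulate, because each becomes part of the next residual.

### B. An Achievable Rate

Take a clustering, and put $\mathcal C=\bigcup_g\mathcal C_g$ and $K=\max_g|\mathcal C_g|$. Let $\lambda_{\min}$ be the smallest gain from the source to a sensor.

To carry the message over long distances, choose $m\ge0$ further disjoint sets of relays $\mathcal F_1,\dots,\mathcal F_m$, called *forwarders*. Split each set into $\tau$ nonempty *shifts*. Assign level $0$ to the collectors, level $1$ to the sensors, level $a$ to $\mathcal F_a$, and level $m+1$ to the destination.

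For a node $k$ of level $a\ge1$, define

$$
Q_k=\frac{\max_{i\in\mathcal C}\lambda_{i,k}}{\min_{i\in\mathcal C}\lambda_{i,k}},\qquad
F_k=\min_{\text{shifts }\mathcal H\text{ of }\mathcal F_{a-1}}\ \sum_{i\in\mathcal H}\lambda_{i,k},
$$

with $F_k=0$ when $a=1$. Its *reception rate* is

$$
r_k=\alpha_k\left[\Gamma\left(\frac{p\sum_{i\in\mathcal C}\lambda_{i,k}+pF_k}{1+p\lambda_{1,k}}\right)-\log Q_k\right],
$$

where $\alpha_k=1-1/\tau$ for a forwarder and $\alpha_k=1$ otherwise. Finally, let

$$
r_0=\log\frac{p\lambda_{\min}M}{49(1+P\lambda_{\max})}.
$$

**Theorem 1.** *For every $(M,\mu)$-clustering and every such choice of forwarders,*

$$
C\ge\frac{\min\{r_0,\ \min_kr_k\}}{1+2TJK/|\mathcal C|}, \tag{3}
$$

*where $k$ ranges over the sensors, the forwarders, and the destination.*

*Sketch of Proof.* The full proof is in Appendix A. The source splits its message into one piece per collector and encodes the pieces separately. While it transmits, the collectors send the pieces of the previous message, and the forwarders send older messages. The sensors decode and subtract all of these relay signals, which leaves the source signal plus noise. They then run Algorithm 1 to give each collector an accurate copy of its own codeword. The clusters handle different source symbols, so the time spent on averaging falls in proportion to their number.

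**Remark 2.** If $m=0$, the schedule has three states. The transmitting relays are all the teams $\mathcal A_g$, all the teams $\mathcal B_g$, or all the collectors. A node with nothing to send uses the input zero.

## V. Capacity of Dense Networks

### A. Regular Networks

**Theorem 2.** *There are constants $c,\rho_0$, depending only on $P,\eta,q$, with the following property. For every $(\rho,V)$-regular network with $\rho\ge\rho_0$ whose destination lies in one of its $V$ cells,*

$$
\frac{\log\rho-c\log\log\rho}{1+c(\log\rho)/V}\le C\le\log\rho+c .
$$

*In particular, $C=(1+o(1))\log\rho$ if $\rho\to\infty$ and $V/\log\rho\to\infty$. If $V\ge\log^2\rho$, the two bounds differ by $O(\log\log\rho)$, uniformly in $V$.*

*Proof.* Lemma 1 gives the upper bound. For the lower bound, set

$$
L=\log\rho,\quad p=P/2,\quad M=\lfloor\rho/4\rfloor,\quad \tau=\lceil L\rceil,\quad G=\min\{V,\lceil L^2\rceil\}.
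$$

Choose $G$ face-connected cells that include the source's cell, and form three teams of $M$ relays in each. This is a clustering with $\gamma=1$ and $\mu=O(1)$.

Choose a simple path of adjacent cells from the source's cell to the destination's cell. Let $\mathcal F_a$ consist of $M$ unused relays in its $a$th cell, split into shifts of at least $\lfloor M/\tau\rfloor$ relays.

The $G$ cells have total diameter at most $G$. Hence $\lambda_{\min}\ge G^{-\eta}$, and $Q_k\le(1+G)^\eta$ for every $k$. A node of level one shares a cell with $M$ collectors. A node of higher level is within distance two of the preceding forwarders, so $F_k\ge2^{-\eta}\lfloor M/\tau\rfloor$. Thus $r_0$ and all $r_k$ are at least $L-O(\log L)$.

The denominator in (3) is $1+O(L/G)$, which is at most $(1+O(L/V))(1+O(1/L))$. The last factor costs $O(1)$ bits. ∎

**Remark 3.** For $D$ equally spaced nodes on a segment of length $\lceil D^\nu\rceil$, with $0<\nu<1$, Theorem 2 gives $C=(1-\nu)\log D+O(\log\log D)$. For length $\lceil\log^2D\rceil$, it gives $C=\log D+O(\log\log D)$. In both cases $R_{\rm DF}\le\Gamma(P)$.

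### B. A Distant Destination

When the destination is far from the other nodes, the gap can be closed. This is the geometry in which [1] contrasts half-duplex DF with the full-duplex result of [3].

**Theorem 3.** *Consider a sequence of $(\rho,V)$-regular networks with fixed $P,\eta,q$, in which $\rho\to\infty$ and $V/\log^2\rho\to\infty$. Suppose that the destination is at distance at least $V^3$ from every other node, and that $P\sum_{i<D}\lambda_{i,D}\ge1$. Then*

$$
C=\Gamma\Big(P\sum_{i<D}\lambda_{i,D}\Big)-o(1),
$$

*and a schedule with three states achieves a rate within $o(1)$ of $C$.*

*Proof.* Lemma 1 gives the upper bound. Let $L=\log\rho$, $p=P(1-1/L)$, $M=\lfloor\rho/L\rfloor$, and $m=0$. Make every cell a cluster, with $2M$ sensors and all remaining relays as collectors. Again $\gamma=1$ and $\mu=O(1)$.

The cells have total diameter at most $V$. So $r_0$ and the reception rates of the sensors are at least

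$$
\log\frac{\rho}{LV^\eta}-O(1). \tag{4}
$$

Put $S=P\sum_{i<D}\lambda_{i,D}$. Since $\eta\ge2$,

$$
1\le S\le3P\rho V^{1-3\eta}\le3P\rho V^{-\eta-3}.
$$

Hence (4) eventually exceeds $\Gamma(S)$.

The gains into the destination are all within a factor $(1+V^{-2})^\eta$ of one another, and they tend to zero. The collectors form a fraction $1-o(1)$ of the nodes. Therefore $r_D=\Gamma(S)-o(1)$.

The denominator in (3) is $1+O(L/V)$. As $\Gamma(S)=O(L)$, it costs $O(L^2/V)=o(1)$ bits. Remark 2 gives the schedule. ∎

For example, $V=\lceil\log^3\rho\rceil$ and distance $V^3$ satisfy the assumptions. The capacity then grows like $\log\rho$ and is determined to within a vanishing number of bits.

### C. A Fixed Region With the Pure Power Law

The next theorem treats a fixed region with relay-free zones around the source and the destination, as in [4].

**Theorem 4.** *Let $\lambda_{i,k}=d_{i,k}^{-\eta}$ with $\eta\ge2$. Fix distinct source and destination points in the plane, and a nonempty bounded open set at positive distance from both. Place $D-2$ relays independently and uniformly in this set. There is a constant $c$ such that, with probability tending to one as $D\to\infty$,*

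$$
\log D-c\log\log D\le C\le\log D+c .
$$

*Proof.* The gains from the source and into the destination lie between two positive constants. Lemma 1 therefore gives the upper bound.

Let $L=\log D$. Divide a fixed square inside the set into $G=\lceil L\rceil^2$ squares of side $s=\Theta(1/L)$. Divide each of these into a $7\times7$ grid, and keep the second, fourth, and sixth squares on the diagonal. By the Chernoff bound, with probability tending to one, every kept square contains at least $M=\lfloor c'D/G\rfloor$ relays, for a constant $c'>0$. Take $M$ relays from each kept square as a team, so that each square of side $s$ holds one cluster. Set $m=0$ and $p=P/2$.

Within a cluster, different teams are at distances between $s/7$ and $2s$. The $i$th ring of squares around it contains at most $8i$ clusters, at distance at least $2is/7$. So we may take

$$
\gamma=(2s)^{-\eta}\ge1,\qquad \mu=O\Big(1+\sum_{i\le\lceil L\rceil}i^{1-\eta}\Big)=O(\log L).
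$$

For every sensor and for the destination, $\sum_{i\in\mathcal C}\lambda_{i,k}=\Omega(D)$ and $Q_k=O(L^\eta)$. The numerator in (3) is thus at least $L-O(\log L)$. The denominator is $1+O((\log L)/L)$. ∎

### D. A Line of Fixed Length

Under (1), a segment of fixed length contains a bounded number of cells, and Theorem 2 gives only a constant lower bound. This includes the line of length $20$ computed in [1, Section VI-B]. A nonlinear amplification of the residual still raises the rate to a power of $\log D$.

**Theorem 5.** *Place $D$ equally spaced nodes on a segment of fixed length $\ell\ge2$, with the source and the destination at its ends and gains given by (1). There is a constant $c=c(P,\eta,\ell)>0$ such that, for all large $D$,*

$$
C\ge c\left(\frac{\log D}{\log\log D}\right)^{1/3}.
$$

*Sketch of Proof.* The full proof is in Appendix B. A group of relays stores a number as the fraction of its members that are active. Active relays transmit, and a listener becomes active if its received energy exceeds a high threshold. The new active fraction is very sensitive to the mean received power. This sensitivity lets $G$ closely spaced groups amplify $G$ different numbers in one slot, although their path gains differ only slightly. Public discussion keeps the numbers in range, and the record of that discussion reveals the source's input.

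## VI. Reflections

In the networks of Theorems 2–4, once the volume is large enough, the distance between DF and the cut-set bound is almost entirely a weakness of DF. Fixed schedules and local phase knowledge suffice to recover the array gain. The relays decode the message collectively before any one of them decodes it in full.

The results are asymptotic and their constants are large, so we make no claim at the network sizes plotted in [1]. We have not shown that the term $O(\log\log\rho)$ or the condition $V/\log\rho\to\infty$ is necessary. For a line of fixed length, the bounds $(\log D/\log\log D)^{1/3}$ and $\log D$ do not meet. The proof of Theorem 5 uses the corner of (1) at distance one, and it does not cover networks in which all gains are equal.

## Appendix A: Proof of Theorem 1

Fix $0<R<\min\{r_0,\min_kr_k\}$. If no such $R$ exists, there is nothing to prove. The network is fixed, $n_0\to\infty$, and $n=n_0|\mathcal C|$. We ignore integer rounding.

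**Schedule and codebooks.** We send $B$ messages in $B+m+1$ blocks. Message $w(b)$ consists of independent pieces $w_i(b)\in\{1,\dots,2^{n_0R}\}$, one for each $i\in\mathcal C$.

Each block has a *main phase* of $n$ slots, followed by an *averaging phase* of $2TJKn_0$ slots. The main phase is divided into $\tau$ equal parts. Each shift of forwarders transmits in its own part and listens in the others. Throughout the main phase, the collectors transmit and the sensors listen.

All codebooks have independent $\mathcal{CN}(0,p)$ entries and are drawn afresh for each block. In the main phase of block $b$:

- the source sends in succession one codeword of length $n_0$ for each piece $w_i(b)$, using a separate codebook for each $i$;
- collector $i$ sends its own codeword of length $n$ for $w_i(b-1)$;
- each node of $\mathcal F_a$ sends its own codeword of length $n/\tau$ for the whole message $w(b-1-a)$.

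A node with no message to send is silent.

We analyze the *ideal system*, in which all transmissions and subtractions use the true messages. The actual system agrees with it until the first decoding error. It therefore suffices to bound each error probability in the ideal system.

**Decoding at sensors, forwarders, and the destination.** We use a sliding window, as in [2]. A node $k$ of level $a$ decodes $w(b)$ after the main phase of block $b+a$. By then it knows all earlier messages.

In block $b+1+h$, for $0\le h<a$, the transmitters of level $h$ send $w(b)$. Higher levels send earlier messages, which node $k$ subtracts. The source and the lower levels send later messages, which it treats as Gaussian noise.

Fix a slot position in which node $k$ listens. Let $S_h$ be the power it receives from level $h$, and let $N=1+p\lambda_{1,k}$. For a nonempty set $\mathcal E\subseteq\mathcal C$, let $S_{\mathcal E}$ be the power it receives from $\mathcal E$.

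For a candidate message $w$, define $\imath_{\mathcal E}(w)$ as the sum of the following information densities over the listening slots:

- in block $b+1$, the density between the candidate's symbols for $\mathcal E$ and the output, given the phases and the candidate's symbols for $\mathcal C\setminus\mathcal E$;
- in block $b+1+h$, for $1\le h<a$, the density between the candidate's level-$h$ symbols and the output, given the phases.

For the true message, each slot position contributes a mean of at least

$$
\Gamma\Big(\frac{S_{\mathcal E}}N\Big)+\sum_{h=1}^{a-1}\Gamma\Big(\frac{S_h}{N+S_0+\dots+S_{h-1}}\Big). \tag{5}
$$

In the last blocks some interferers are silent, which only increases the mean.

Put $f=|\mathcal E|/|\mathcal C|$. Then $S_{\mathcal E}\ge fS_0/Q_k$, and concavity gives

$$
\Gamma(S_{\mathcal E}/N)\ge f\,[\Gamma(S_0/N)-\log Q_k].
$$

The sum in (5) is nonnegative and telescopes. So (5) is at least

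$$
f\left[\Gamma\Big(\frac{S_0+\dots+S_{a-1}}N\Big)-\log Q_k\right]\ge\frac{fr_k}{\alpha_k}.
$$

There are $\alpha_kn$ listening positions. The true message therefore has $\mathbb E\,\imath_{\mathcal E}\ge n_0|\mathcal E|r_k$.

Choose $R<R'<\min_kr_k$. Node $k$ looks for the unique candidate with $\imath_{\mathcal E}(w)\ge n_0|\mathcal E|R'$ for every nonempty $\mathcal E$. The true message fails this test with exponentially small probability, by the Chernoff bound.

Suppose that a candidate differs from the true message in exactly the pieces indexed by $\mathcal E$. Its codewords for $\mathcal E$ and for the forwarders are independent of the outputs and of its remaining codewords. Thus $\mathbb E\,2^{\imath_{\mathcal E}}\le1$, and it passes with probability at most $2^{-n_0|\mathcal E|R'}$. There are at most $2^{n_0|\mathcal E|R}$ such candidates. A union bound over $\mathcal E$ gives an exponentially small error probability.

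**Decoding at collectors.** After the main phase of block $b$, each sensor knows $w(b-1)$ and all earlier messages. It subtracts every relay signal of that phase and removes the phase of the source link. For each source symbol $x$, sensor $k$ then has $\sqrt{\lambda_{1,k}}\,x+Z_k$, with independent $\mathcal{CN}(0,1)$ noises.

Cluster $g$ is responsible for the at most $Kn_0$ source symbols addressed to its collectors. For each one, it runs Algorithm 1 with the addressed collector and with

$$
U_k=\frac{\sqrt{\lambda_{1,k}}\,x+Z_k}{\sigma},\qquad k\in\mathcal A_g,\qquad \sigma^2=1+P\lambda_{\max}.
$$

A cluster that has finished its symbols uses zero initial values.

Let $\chi=M^{-1}\sum_{k\in\mathcal A_g}\sqrt{\lambda_{1,k}}$. The collector forms $\hat x=\sigma\Psi/\chi$. By Lemma 3 and the triangle inequality,

$$
\mathbb E|\hat x-x|^2\le\frac{(1+2\sigma)^2}{\chi^2M}\le\frac{9\sigma^2}{\lambda_{\min}M}=:\Delta .
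$$

Over the random codebooks, the errors in different runs are independent. Each is a linear combination of a fixed number of Gaussian variables, with bounded coefficients that depend on the phases. Hence $\|\hat{\boldsymbol x}-\boldsymbol x\|^2\le2n_0\Delta$, except with exponentially small probability.

The collector looks for the unique codeword in this ball around $\hat{\boldsymbol x}$. A wrong codeword is independent of $\hat{\boldsymbol x}$ and has density at most $(\pi p)^{-n_0}$. It lies in the ball with probability at most

$$
(\pi p)^{-n_0}\frac{(2\pi n_0\Delta)^{n_0}}{n_0!}\le\Big(\frac{2e\Delta}p\Big)^{n_0}\le2^{-n_0r_0},
$$

since $18e<49$. As $R<r_0$, this error probability is also exponentially small.

**Power constraint.** Fix $p<p'<P$. With probability tending to one, the codebooks have the following three properties.

1. In every codebook and every position, the mean square over the codewords is at most $p'$.
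2. Every entry has magnitude $O(\sqrt n)$.
3. The probability of any decoding error is exponentially small.

The first follows from Chebyshev's inequality, since there are exponentially many codewords and $O(n)$ positions. The second follows from the Gaussian tail bound, and the third from Markov's inequality. Fix such codebooks.

In the ideal system, all coded symbols now have power at most $p'$. The initial values in Algorithm 1 still satisfy $\mathbb E|U_k|^2\le1$, so its symbols have power at most $p$. In the actual system every symbol has $L^4$ norm $O(\sqrt n)$, by property 2. By the Cauchy–Schwarz inequality and property 3, decoding errors add $o(1)$ to its power. The constraint $P$ therefore holds in every slot for large $n$.

The overall rate is

$$
\frac B{B+m+1}\cdot\frac{R}{1+2TJK/|\mathcal C|}.
$$

Taking $B$ large proves (3). ∎

## Appendix B: Proof of Theorem 5

Throughout, $D$ is large and $\|\cdot\|$ is the maximum norm. The parameters in this appendix are

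$$
L=\log D,\qquad G=\lfloor(L/\log L)^{1/3}\rfloor,\qquad M=\lfloor\sqrt D\rfloor,\qquad J=\lceil L\rceil,
$$

$$
\delta=\frac1{4(\eta+1)G},\qquad u=10800\,G^2,\qquad k_0=\lceil c_1\log L\rceil,\qquad W=\lceil4k_0e^u\rceil,
$$

where $c_1$ is a sufficiently large constant. Note that $\log W=O(G^2)$, so $W=D^{o(1)}$.

### A. Sites and Their Gain Matrix

Put the source at the origin. For $g=0,\dots,G-1$, define a *left site* at $\frac12+g\delta$ and a *right site* at $\frac32+g\delta$. Assign to each site its $2M$ nearest relays. These sets are disjoint, and each lies within $O(D^{-1/2})$ of its site. Call $M$ relays of each set *senders* and the other $M$ *reporters*.

The gain from left site $g$ to right site $h$ is $\Lambda_{h,g}=\phi(h-g)$, where $\phi(i)=1$ for $i\le0$ and $\phi(i)=(1+i\delta)^{-\eta}$ for $i\ge0$. The gain matrix from right to left is $\Lambda^{\mathsf T}$.

**Lemma 4.** *For all $v\in\mathbb R^G$, we have $\|v\|\le48G\|\Lambda v\|$. The same holds for $\Lambda^{\mathsf T}$.*

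*Proof.* Let $z=\Lambda v$ and $s_g=v_0+\dots+v_g$. Then $s_{G-1}=z_0$. For $h\le G-2$, summation by parts gives

$$
z_{h+1}-z_h=\sum_{g\le h}\big[\phi(h-g+1)-2\phi(h-g)+\phi(h-g-1)\big]s_g .
$$

The coefficient of $s_h$ has magnitude $1-(1+\delta)^{-\eta}\ge\frac34\eta\delta$. Each other coefficient has magnitude at most $\eta(\eta+1)\delta^2$, so their magnitudes total at most $\frac14\eta\delta$.

Choose $h\le G-2$ to maximize $|s_h|$. Then $\frac12\eta\delta|s_h|\le2\|z\|$, which gives $|s_h|\le24G\|z\|$. Each $v_g$ is a difference of partial sums, so the first claim follows. Reversing the order of the rows and columns of $\Lambda$ gives $\Lambda^{\mathsf T}$. ∎

### B. One Run With Public Discussion

For now, suppose that reporters can announce bits to all nodes. Part D accounts for the cost. Split the reporters of each site into $W$ pools of $K=\lfloor M/W\rfloor=D^{1/2-o(1)}$ relays, leaving any remainder unused.

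*Step 0.* In $G$ slots the source sends real numbers $\xi_g\in[0,\sqrt P]$. A sender at left site $g$ removes the phase in slot $g$ and becomes *active* if the real part is positive. This has probability $\zeta_g=\Phi(\sqrt2\,\xi_g)$, where $\Phi$ is the standard normal distribution function.

The input of the run is the vector $\zeta$. Its entries are taken from a grid of spacing $D^{-1/10}$ in $[\frac12,\Phi(\sqrt{2P})]$. Set the initial *weights* to $\omega_g(0)=1$.

*Steps $t=1,\dots,J$.* The left side transmits when $t$ is odd, and the right side when $t$ is even.

1. In one slot, each active sender at site $g$ sends $\sqrt{\omega_g(t-1)/(GM)}$.
2. Each sender and reporter on the other side is now active if and only if $|Y|^2>u$.
3. At each receiving site $h$, one speaker is drawn uniformly from each pool, using a seed known to all nodes. In pool order, the speakers announce whether they are active. They stop after $k_0$ positive announcements or after all $W$ have spoken. The weight $\omega_h(t)$ is the number who spoke, divided by $k_0$.

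All weights are at most $W$, so every sender's amplitude is below $\sqrt P$.

### C. The Weights Determine the Input

Let $v_g(t)$ be $\omega_g(t)$ times the active fraction of the senders at receiving site $g$ after step $t$. Define

$$
S_h(t)=1+\frac{(\Lambda v(t-1))_h}G,\qquad \pi_h(t)=e^{-u/S_h(t)},
$$

with $\Lambda^{\mathsf T}$ in place of $\Lambda$ for even $t$.

Given the past, the nodes at the receiving sites become active independently. We claim that each node at site $h$ does so with probability

$$
\pi_h(t)+O(D^{-1/5}). \tag{6}
$$

Its output has the form $\sum_ia_ie^{j\theta_i}+Z$, with $a_i^2\le W/M$ and $\sum_ia_i^2\le W$. The function $y\mapsto\Pr\{|y+Z|^2>u\}$ is a Gaussian convolution of an indicator, so its third derivatives are bounded by an absolute constant. Replace the terms $a_ie^{j\theta_i}$, one at a time, by $\mathcal{CN}(0,a_i^2)$ variables. The first two moments agree, so Taylor's theorem bounds the total change in probability by

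$$
O\Big(\sum_ia_i^3\Big)\le D^{-1/4+o(1)}.
$$

After the replacement, the probability is $\exp(-u/(1+\sum_ia_i^2))$. The gain law is Lipschitz, so $1+\sum_ia_i^2$ is within $D^{-1/2+o(1)}$ of $S_h(t)$. Since $S\mapsto e^{-u/S}$ is 1-Lipschitz on $[1,\infty)$, (6) follows.

We always have $\pi_h(t)\ge e^{-u}=D^{-o(1)}$. So (6) equals $(1+o(1))\pi_h(t)$, whatever the past.

Call a run *good* if $\|v(0)-\zeta\|\le D^{-1/6}$ and, for all $h$ and all $t\ge1$,

$$
\tfrac13\le\omega_h(t)\pi_h(t)\le3,\qquad |v_h(t)-\omega_h(t)\pi_h(t)|\le D^{-1/6}. \tag{7}
$$

Write $\pi=\pi_h(t)$, and note that $3k_0/\pi\le W$. By the Chernoff bound, except with probability $e^{-\Omega(k_0)}$, fewer than $k_0$ of the first $\lfloor k_0/(3\pi)\rfloor$ speakers are active and at least $k_0$ of the first $\lfloor3k_0/\pi\rfloor$ are. This gives the first condition in (7).

By Hoeffding's inequality, the active fraction of the senders is within $D^{-1/5}$ of its conditional mean, except with probability $e^{-\Omega(D^{1/10})}$. Together with (6) and $\omega_h(t)\le W$, this gives the second condition. It also gives the condition on $v(0)$. There are $O(L^2)$ conditions, so for large $c_1$ a run is good with probability at least $\frac12$, for every input.

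Now compare two good runs that have the same weights, and mark the second with primes. In a good run $0\le v_h\le4$, so $1\le S_h\le5$. Using $|e^x-e^y|\ge\min\{e^x,e^y\}|x-y|$ and (7), we get

$$
\omega_h|\pi_h-\pi_h'|\ge\frac u3\Big|\frac1{S_h}-\frac1{S_h'}\Big|\ge\frac u{75}|S_h-S_h'| .
$$

Lemma 4 gives $\|S(t)-S'(t)\|\ge\|v(t-1)-v'(t-1)\|/(48G^2)$. By the choice of $u$,

$$
\|v(t)-v'(t)\|\ge3\|v(t-1)-v'(t-1)\|-2D^{-1/6}.
$$

If the inputs differ, this distance starts at no less than $\frac12D^{-1/10}$ and at least doubles at every step. After $J$ steps it exceeds $4$, which is impossible. Thus the weights of a good run determine its input.

For a uniform input, Fano's inequality now gives

$$
I(\zeta;\text{all weights})\ge\tfrac12G\big(\tfrac1{10}L-O(1)\big)-1=\Omega(GL). \tag{8}
$$

### D. The Cost of the Discussion

Perform $n$ runs in parallel, with independent uniform inputs and independent seeds. Fix a step and a site. Let $\beta_i$ be the probability that pool $i$ is reached and its speaker is active. By the stopping rule, $\sum_i\beta_i\le k_0$.

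By (6), given the past, the activation probabilities at one site are within a factor of two of one another. Whether pool $i$ is reached does not depend on which of its members was drawn. So the same event has probability at most $2\beta_i$ given the identity of the speaker.

Each member of pool $i$ forms a binary string over the runs in which it was drawn, with a one for each positive announcement. With probability tending to one as $n\to\infty$, this string has length $(1+o(1))n/K$ and at most $(2\beta_i+o(1))n/K$ ones. The number of strings of length $a$ with at most $b$ ones is at most $W^b(1+1/W)^a$. Each member therefore needs at most

$$
\frac nK\Big(2\beta_i\log W+\frac2W+o(1)\Big)
$$

bits.

The $K$ members of the pool send these bits simultaneously while all other relays and the destination listen. They use independent codebooks with entries uniform on the disk of radius $\sqrt P$. By the entropy power inequality, the mutual information between any $a$ of their inputs and any listener's output, given the other inputs and the phases, is at least $\Gamma(aP\ell^{-\eta}/e)$.

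The multiple-access coding theorem [19, Section 15.3] allows all rates whose subset sums lie below these quantities. A union bound extends it to all listeners. By concavity, equal rates are achievable with any sum below $\Gamma(KP\ell^{-\eta}/e)$, which exceeds $L/3$.

The pools speak in order, so each has heard the earlier pools and knows in which runs it is reached. Their slot allocations depend only on the numbers $\beta_i$, so the schedule is fixed in advance. Summing over pools, sites, and steps, the number of slots per run is at most

$$
G+J+\frac{3JG}L\big(2k_0\log W+2+o(1)\big)=O(L+G^3\log L)=O(L).
$$

Finally, let the $n$ inputs be a codeword of a random code with independent uniform entries. Over this ensemble, the runs are distributed as assumed above. With probability tending to one, every announcement is delivered and the destination learns all the weights. By (8) and the channel coding theorem, it can decode $\Omega(GL)$ bits per run.

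Some fixed choice of codebooks and seeds performs at least as well as the average, and every transmitted symbol has magnitude at most $\sqrt P$. The resulting rate is $\Omega(GL)/O(L)=\Omega(G)$. ∎
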